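\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Fluctuations of nearly regular NAE-SAT]{Fluctuation lower bounds for nearly regular random $k$-NAE-SAT with large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

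\begin{document}

\begin{abstract}
Nam, Sly and Sohn proved that, for large $k$, the number $Z$ of solutions of random regular $k$-\textsc{nae-sat} has bounded multiplicative fluctuations in the condensation regime. We show that very little irregularity destroys this property. Take $k$ large and a density in that regime, outside an interval of length $o_k(1)$ at its lower end. Prescribe any degree sequence that is concentrated near its mean $d$ and satisfies an exponential moment bound. If $r\gg\sqrt n$ variables have a degree in $[1,2d]$ other than the most common one, and the formula is satisfiable with probability bounded below, then $\log Z$ fluctuates by at least order $r/\sqrt n$. At these densities, bounded fluctuations are thus lost when $t$ random clauses are deleted from the regular formula, for any $\sqrt n\ll t\ll n$. They also fail for mixtures of two consecutive degrees and for independent literals.
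\end{abstract}

\maketitle

\section{Introduction}

The cavity method predicts that a sparse random constraint satisfaction problem typically passes through a \emph{condensation regime} shortly before it becomes unsatisfiable \cite{kmrsz}. For random regular $k$-\textsc{nae-sat}, the number of solutions in this regime is known up to a bounded random factor. This paper asks how much regularity such a statement needs.

Let $\bd=(d_1,\dots,d_n)$ be nonnegative integers with sum $km$. Give variable $v$ exactly $d_v$ half-edges, match all half-edges uniformly to the $km$ slots of $m$ clauses, and put an independent uniform sign on each slot. Under $\sigma\in\{\pm1\}^n$, the literal in a slot is its sign times the value of its variable. We call $\sigma$ a \emph{solution} if no clause has all its literals equal, and write $Z$ for the number of solutions. The density is $\alpha=m/n$ and the mean degree is $d=k\alpha$. For large $k$, the following is known in the regular case $d_v\equiv d$.
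\begin{itemize}
\item (\cite{dss,ssz}) There are thresholds
\[
\alpha_{\sf cond}=(2^{k-1}-1)\log2+o_k(1),\qquad \alpha_{\sf sat}=(2^{k-1}-\tfrac12)\log 2-\tfrac14+o_k(1).
\]
Below $\alpha_{\sf sat}$, solutions exist with high probability. Between the two, $n^{-1}\log Z$ converges in probability to a constant $\mathsf f^{1\sf rsb}(\alpha)<n^{-1}\log\E Z$.
\item (\cite[Theorem 1.1(a)]{nss1}, \cite[Theorem 1.1(b)]{nss2}) For $\alpha\in(\alpha_{\sf cond},\alpha_{\sf sat})$ there is $c^\star>0$ such that
\begin{equation}\label{eq:nss}
\log Z-n\mathsf f^{1\sf rsb}(\alpha)+c^\star\log n\quad\text{is tight.}
\end{equation}
\end{itemize}
We show that, in the following class of degree sequences, an analogue of \eqref{eq:nss} can tolerate at most $O(\sqrt n)$ irregular variables, whatever the centering. Put
\[
\alpha_\circ=(2^{k-1}-1)\log 2+(4/5)^k,\qquad \alpha_{\sf ubd}=2^{k-1}\log 2 .
\]

\begin{defn}
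The sequence $\bd$ is \emph{admissible} if $\alpha\in[\alpha_\circ,\alpha_{\sf ubd}]$ and
\begin{equation}\label{eq:adm}
\frac1n\sum_v\Big|\frac{d_v}{d}-1\Big|\le k^{-3},\qquad \frac1n\sum_v e^{d_v/d}\le 3 .
\end{equation}
Its \emph{irregularity} $r$ is the number of variables whose degree lies in $[1,2d]$ and differs from the most common degree in that interval.
\end{defn}

\begin{thm}\label{thm:main}
Let $k\ge k_0$, a large absolute constant, and let $\eta>0$. There is $c=c(k,\eta)>0$ such that for every admissible $\bd$ with $r\ge\sqrt n/c$ and every $A>0$,
\[
\P(Z\ge A)\ge\eta\qquad\Longrightarrow\qquad \P\big(Z\ge A\,e^{cr/\sqrt n}\big)\ge c .
\]
Consequently, if $\log Z-a_n$ is tight along a sequence of admissible degree sequences, for some real numbers $a_n$, then $r=O(\sqrt n)$.
\end{thm}

The number of clauses and all the degrees are fixed here. Moreover, the expectation of $Z$ over the signs is the same for every graph. The fluctuations are therefore invisible to the first moment.

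\begin{remark}
The theorem covers the condensation regime except possibly an interval of length $o_k(1)$ at its lower end. We expect the scale $r/\sqrt n$ to be the true one for $\alpha<\alpha_{\sf sat}$ and $\sqrt n\ll r\ll n$, but we prove only the lower bound. We make no claim against extending the other conclusions of \cite{nss2}, on the number of dominant clusters and on the overlap.
\end{remark}

\subsection{Three ensembles}
Theorem \ref{thm:main} rules out three natural extensions of \eqref{eq:nss}. In particular, the assumption $k\alpha\in\mathbb N$ in \cite{nss2} cannot be removed by rounding the degrees.

\begin{thm}\label{thm:ens}
Let $k\ge k_0$ and fix $\alpha\in(\alpha_\circ,\alpha_{\sf ubd})$. Write $M_n$ for the smallest median of $Z$. There is $c=c(k,\alpha)>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[\textnormal{(a)}] Suppose $k\alpha\in\mathbb N$ and $\alpha<\alpha_{\sf sat}$. Delete $t$ uniformly chosen clauses from the regular formula, where $\sqrt n\ll t\ll n$. Then $M_n\ge1$ and $\P(Z\ge M_ne^{ct/\sqrt n})\ge c$.
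\item[\textnormal{(b)}] Suppose $k\alpha\notin\mathbb N$, $m=\lfloor\alpha n\rfloor$, and all degrees are $\lfloor k\alpha\rfloor$ or $\lceil k\alpha\rceil$. Then $\P(Z\ge M_ne^{c\sqrt n})\ge c$.
\item[\textnormal{(c)}] The bound in \textnormal{(b)} also holds for $\lfloor\alpha n\rfloor$ clauses whose literals are all independent and uniform.
\end{enumerate}
In none of the three cases is $\log Z-a_n$ tight for any real sequence $a_n$.
\end{thm}

If $M_n=0$ in (b) or (c), the inequality is empty and tightness fails because $\log Z=-\infty$ with probability at least $1/2$. Formulas with independent clauses are known to be satisfiable up to density $\alpha_{\sf sat}-o_k(1)$ \cite{cp}.

\subsection{Related works}
Parisi and Rizzo \cite{pr} argued by the replica method that diluted spin glasses have free energy fluctuations of order $\sqrt n$ when they are locally inhomogeneous, and smaller ones otherwise. Theorem \ref{thm:main} proves a lower bound of this kind for hard constraints, and it allows a vanishing density of inhomogeneities.

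Irregularity alone does not cause large fluctuations. For \textsc{nae-sat} on the Erd\H os--R\'enyi hypergraph below condensation, $Z/\E[Z\mid m]$ has a positive limit in law \cite{ckm}. Fluctuations of order $\sqrt n$ have been established for models governed by belief propagation, such as random $2$-\textsc{sat} \cite{2sat} and certain regimes of the ferromagnetic Ising model \cite{ising}. We know of no earlier diverging lower bound for condensed \textsc{nae-sat} with a fixed number of clauses.

The closest rigorous argument is Wilson's \cite{wilson}. He showed that the satisfiability window for independent clauses has width at least of order $\sqrt n$; see \cite{oai} for matching variance bounds in $k$-\textsc{sat}. His proof counts clauses that are harmless because they contain a variable occurring nowhere else. Such clauses do not exist in Theorem \ref{thm:ens}(b). We share with \cite{wilson}, and with Chatterjee's general method \cite{chatterjee}, the idea of finding a change that moves the quantity of interest but barely moves the law of the instance.

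\subsection{Proof ideas}
Put $s=r/\sqrt n$ and consider the two most common positive degrees. Each ordered pair of them occupies the first two slots of $\Omega_k(s^2)$ clauses. Exchanging two ``mixed'' clauses for two ``unmixed'' ones therefore changes the law of the formula by only $O_k(1/s)$.

To measure the effect of this exchange, we keep a sparse Poisson sample $S$ of the solutions. The probability that $S\neq\emptyset$ is a smoothed tail probability of $Z$. It stays bounded even when one clause destroys almost every solution. On average the exchange changes it by the expectation of a square, as in the interpolation method \cite{bgt,salez}. The square compares how often variables of two different degrees are frozen in $S$.

The main work is to show that these two frequencies differ. For consecutive degrees the expected difference is only of order $4^{-k}$, and the second moment analysis of the regular model is unavailable. We instead average over nearby degree sequences and clause counts, which makes the law nearly invariant under adding a clause. This is a form of stochastic stability \cite{ac}. Balancing what a new clause destroys against what it creates, we find that each further clause at a variable makes it strictly less likely to be unfrozen.

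The lower bound $\alpha\ge\alpha_\circ$ ensures that $S$ often contains two close solutions. That step compares local entropy with the first moment, an idea used in \cite{cz} and, to produce close pairs in $k$-\textsc{sat}, in \cite{hly}. The proof of Theorem \ref{thm:main} uses no result about the regular model.

\subsection{Notational conventions}
We set $p=2^{1-k}$, $\delta=(4/5)^k$ and $\eps=k^{-k}$. Note that $(1-p)k\log2\le dp\le k\log 2$. The letter $C$ and the constants in $O(\cdot)$ are absolute, while those in $O_k(\cdot)$ and $\Omega_k(\cdot)$ depend only on $k$. The symbol $o(\cdot)$ refers to $k\to\infty$. From now on $\bd$ is admissible and $s=r/\sqrt n$ is large in terms of $k$. Since $s^2\le n$, so is $n$.

\section{The combinatorial model}

\subsection{Formulas with cavities}
A \emph{profile} is a vector $\pi=((n_j)_{j\ge0},m)$ of nonnegative integers, finitely many of them nonzero, such that $N=H-km\ge0$, where $H=\sum_jjn_j$. The random formula $G_\pi$ has a variable set $V$ containing $n_j$ variables of \emph{degree} $j$, meaning that they have $j$ half-edges. The half-edges are matched uniformly to the $km$ slots and to $N$ further positions called \emph{cavities}. The signs are independent and uniform. We write $z_i$ for the variable at the $i$th cavity, and we ignore the order of clauses and of slots when comparing laws.

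Let $\be_j$ and $\bc$ be the unit vectors in the coordinates $n_j$ and $m$, and put
\[
\|\pi\|=|m|+\sum_j(j+1)|n_j|,\qquad \bu_{ij}=\bc+\be_{i+1}-\be_i+\be_{j+1}-\be_j .
\]
Let $\pi_0$ be the profile of $\bd$. Choose $a<b$ so that $a+1$ and $b+1$ are its two most common degrees in $[1,2d]$. Each of them occurs at least $r/2d$ times. For integers $1\le\ell\le s$ define
\[
\pi_\ell=\pi_0-\ell\bu_{ab}.
\]
This profile has $N=(k-2)\ell$ and $n_a,n_b\ge\ell$, also when $b=a+1$. Given $\ell$, call a profile $\pi$ \emph{near} if $\|\pi-\pi_\ell\|\le\sqrt\ell$. A near profile satisfies
\begin{equation}\label{eq:near}
n_{a+1},\,n_{b+1}\ge \frac r{4d},\qquad N+|m-\alpha n|+\sum_j(j+1)^2|n_j-n_j(\pi_0)|=O_k(\ell).
\end{equation}
For large $\ell$ it also has $N,n_a,n_b\ge\ell/2$. We will use repeatedly that $\ell/n\le1/s$.

A new clause always receives fresh uniform signs. At a cavity it uses the half-edge placed there. Any other variable on which it is placed receives a new half-edge.

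\begin{lemma}\label{lem:ops}
Whenever the operations below are possible in $G_\pi$, they have the following effects.
\begin{enumerate}
\item[\textnormal{(i)}] Adding a clause on $k$ given cavities produces $G_{\pi+\bc}$.
\item[\textnormal{(ii)}] Let $y$ be a given variable of degree $j$. Adding a clause on $(y,z_1,\dots,z_{k-1})$ produces $G_{\pi+\bc+\be_{j+1}-\be_j}$, up to total variation distance $N/H$.
\item[\textnormal{(iii)}] Let $\pi$ be near and $i,j\in\{a,b\}$. Let $y,y'$ be distinct uniform variables of degrees $i,j$. Adding a clause on $(y,y',z_1,\dots,z_{k-2})$ produces $G_{\pi+\bu_{ij}}$, up to relabelling of variables and total variation distance $O_k(1/s)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app}.

\subsection{Sampled solutions}
Fix $\theta>0$, and let $T$ have density $\frac\eps2e^{-\eps|t|}$. Independently of the formula, take a Poisson process on $\{\pm1\}^V$ whose intensity is $\theta e^T$ times the uniform probability measure. Let $S$ be the multiset of its points that are solutions. Given the formula and $T$, the size $|S|$ is Poisson with mean $\lambda=\theta e^T2^{-|V|}Z$. Hence
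\[
\Phi(\pi,\theta):=\P_\pi(S\ne\emptyset)=\E_\pi\,\varphi(\theta2^{-|V|}Z),\qquad \varphi(y):=\E\big[1-\exp(-ye^T)\big].
\]
The function $\varphi$ is continuous, concave and increasing, with $\varphi(0)=0$ and $\varphi\le1$. Replacing $\theta$ by $\theta e^{t}$ changes any probability by a factor of at most $e^{\eps|t|}$.

Variables $v,v'$ are \emph{aligned} on a set of assignments, written $v\sim v'$, if $\sigma_v\sigma_{v'}$ is constant on that set. This is an equivalence relation. The set is $S$ unless we say otherwise. If $S\neq\emptyset$, then, as in \cite[Lemma 2.1]{zakharov},
\begin{equation}\label{eq:kill}
\P\big(\text{a new clause on }v_1,\dots,v_k\text{ is violated by all of }S\big)=p\,\one\{v_1\sim\dots\sim v_k\}.
\end{equation}
Indeed, alignment is necessary, and when it holds exactly two sign vectors have this effect.

\subsection{States and loose variables}
Let $R(\sigma,\tau)=|V|^{-1}\sum_v\sigma_v\tau_v$, and call $\sigma,\tau$ \emph{close} if $|R(\sigma,\tau)|>1/2$. The \emph{states} of a multiset of solutions are its connected components under closeness. A variable $v$ is \emph{loose} in a state if the state contains $\sigma,\tau$ with $\sigma_v\tau_vR(\sigma,\tau)<0$. Let $\omega$ be the probability measure on $V$ proportional to degree.

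\begin{lemma}\label{lem:geo}
For near $\pi$, the following hold with probability $1-e^{-\Omega_k(n)}$.
\begin{enumerate}
\item[\textnormal{(G1)}] Any two solutions have $|R|\ge0.99$ or $|R|\le0.01$. In particular, closeness is an equivalence relation on solutions.
\item[\textnormal{(G2)}] In any state of any multiset of solutions, the loose variables have $\omega$-measure at most $k^{-2}$, and the other variables form one alignment class on that state.
\item[\textnormal{(G3)}] On any $t$ solutions no two of which are close, every alignment class has $\omega$-measure at most $1/t+2^{-12}$. For $t\geq 2$ this is less than $0.6$.
\item[\textnormal{(G4)}] $\log_2Z\le 2^{-k}(1-2\delta)|V|$.
\end{enumerate}
\end{lemma}
This is a first moment estimate in the style of \cite{art}, and it is also proved in Appendix \ref{app}.

\section{Proof outline}

Both theorems follow from a bound on the effect of a single clause, uniform in $\theta$.

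\begin{thm}\label{thm:step}
Let $k\ge k_0$, let $\bd$ be admissible, and let $s$ be large in terms of $k$. For all $\theta>0$ and $1\le\ell\le s$,
\[
\Phi(\pi_\ell,\theta)-\Phi(\pi_{\ell-1},\theta)=O_k\big(s^{-1}+\ell^{-2}\big).
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:ops}(iii), $G_{\pi_{\ell-1}}$ arises from $G_{\pi_\ell}$ by adding a clause, up to an error $O_k(1/s)$. Each assignment satisfies this clause with probability $1-p$. Applying this to one point of $S$ gives the first bound below, and Jensen's inequality gives the second:
\[
\Phi(\pi_\ell,\theta)\le2\Phi(\pi_{\ell-1},\theta)+O_k(1/s),\qquad
\Phi\Big(\pi_{\ell-1},\frac{\theta}{1-p}\Big)\le\Phi(\pi_\ell,\theta)+O_k(1/s).
\]
Let $1\le L_0\le L\le s$. Use the second bound for $\ell\le L$, then Theorem \ref{thm:step} for $L_0<\ell\le L$, and then the first bound for $\ell\le L_0$. For some $B=B(k)$ this gives
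\[
\Phi\big(\pi_0,\theta(1-p)^{-L}\big)\le 2^{L_0}\Big(\Phi(\pi_0,\theta)+\frac Bs\Big)+\frac{BL}s+\frac B{L_0}.
\]
Take $\theta=2^n(1-p)^L/A$. The left side becomes $\E\varphi(Z/A)\ge\eta\varphi(1)$. Choose $L_0$ and $L=\lfloor c_1s\rfloor$, with $L_0$ and $c_1>0$ depending only on $k$ and $\eta$, so that each of the last two terms is at most $\eta\varphi(1)/4$. For large $s$ we obtain
\[
\E\varphi\big((1-p)^LZ/A\big)\ge c_2:=2^{-L_0}\eta\varphi(1)/4 .
\]
Pick $c_3>0$ with $\varphi(c_3)\le c_2/2$. Then $Z\ge c_3Ae^{pL}$ with probability at least $c_2/2$, which proves the first claim. The second follows by taking $A=e^{a_n-D}$ with $D$ a large constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ens}]
In each case, the formula conditioned on its degree sequence has the law considered in Theorem \ref{thm:main}. In (a) and (b) that sequence is admissible for large $n$.

In (a), at least $t/\alpha$ variables lose a half-edge, and the expected number that lose all of them is $O_k(t^2/n)$. Thus $r=\Omega_k(t)$ with high probability. Also $M_n\ge1$ by \cite{dss}, since deleting clauses preserves solutions. In (b), $r/n$ tends to the distance from $k\alpha$ to $\mathbb Z$. In (c), the averages in \eqref{eq:adm} converge in probability to their values for a Poisson law of mean $d=k\alpha$. These are at most $d^{-1/2}$ and $\exp(d(e^{1/d}-1))<3$, respectively. Moreover $r\ge n/2$ with high probability.

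Suppose $M_n>0$. Since $\P(Z\ge M_n)\ge1/2$, we have $\P(Z\ge M_n\mid\bd)\ge1/4$ with probability at least $1/3$. Theorem \ref{thm:main} with $\eta=1/4$ now gives the stated bounds. They exclude tightness because $\P(Z\le M_n)\ge1/2$.
\end{proof}

\subsection{Averaging over profiles}
Fix $\theta$ and $\ell\le s$. We may assume that $\ell$ is large in terms of $k$, since Theorem \ref{thm:step} is otherwise trivial. Put $\xi=s^{-1}+\ell^{-2}$, and write
\[
X\preceq Y\quad\text{if}\quad X\le Y+O_k(\xi).
\]
Let $w$ be the probability measure on profiles proportional to $e^{-\eps\|\pi-\pi_\ell\|}$. The sum of $e^{-\eps\|\bu\|/2}$ over all finitely supported integer vectors is finite. Hence $w(\pi_\ell)=\Omega_k(1)$, and the profiles with $\|\pi-\pi_\ell\|>\sqrt\ell/2$ have total weight $O_k(\xi)$. When averaging a bounded quantity, we may therefore assume that $\pi$ and the profiles within distance $O(d)$ of it are near, and that (G1)--(G4) hold. We do so without further comment.

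Let $g\ge0$ be a function on profiles, bounded by an absolute constant and extended by zero. The triangle inequality gives
\begin{equation}\label{eq:shift}
\sum_\pi w(\pi)g(\pi+\bu)\le e^{\eps\|\bu\|}\sum_\pi w(\pi)g(\pi).
\end{equation}
If $\pi-\bu$ is a profile for every near $\pi$, then also
\begin{equation}\label{eq:shift2}
\sum_\pi w(\pi)g(\pi)\preceq e^{\eps\|\bu\|}\sum_\pi w(\pi)g(\pi+\bu).
\end{equation}
For $0\le j\le2d$ define
\[
\av X=\sum_\pi w(\pi)\E_\pi X,\qquad \av X_j=\sum_\pi w(\pi)\E_{\pi+\be_j}X .
\]
In the second average, $x$ denotes a distinguished variable of degree $j$. Events stand for their indicators, and undefined quantities are zero. Lemma \ref{lem:ops} and \eqref{eq:shift}--\eqref{eq:shift2} give three rules for bounded $X\ge0$. The first two hold up to a factor $e^{\pm\eps}$ and an additive error $O_k(\xi)$.
\begin{enumerate}
\item[(S1)] Adding a clause on $k$ cavities preserves $\av\cdot$ and $\av\cdot_j$.
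\item[(S2)] Adding a clause on $(x,z_1,\dots,z_{k-1})$ turns $\av\cdot_j$ into $\av\cdot_{j+1}$.
\item[(S3)] If $X$ does not refer to $x$, then $\av X_j\le(1+O(\eps d))\av X$.
\end{enumerate}

\subsection{Outline of the proof of Theorem \ref{thm:step}}
Let $\OO$ be the event that $S$ is nonempty and has exactly one state. Define
\begin{align*}
F&=\av\OO,& g_t&=\av{S\ne\emptyset,\ z_1\sim\dots\sim z_t},\\
\rho_j&=\av{\OO,\ x\text{ is loose}}_j,& h&=\av{S\text{ has a state }u\text{ with }z_1\sim z_2\text{ on }S\setminus u}.
\end{align*}
By \eqref{eq:kill}, it will suffice to show that $g_2=O_k(\xi)$. The first two propositions bound $g_2$ by $F$, and $F$ by $\rho_j$.

\begin{prop}\label{prop:A}
We have $g_2\preceq CkF$ and $h\preceq CkF$.
\end{prop}

\begin{prop}\label{prop:B}
For $0\le j\le2d$, we have $F\preceq2^{9k}\rho_j$.
\end{prop}

The third shows that looseness distinguishes any two degrees.

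\begin{prop}\label{prop:C}
For $0\le j\le 2d-1$, we have $\rho_{j+1}\preceq(1-p/2)\rho_j$.
\end{prop}

In Section \ref{sec:end}, the exchange of clauses shows that degrees $a$ and $b$ are nevertheless almost indistinguishable. These statements are compatible only if $F=O_k(\xi)$.

\section{Reduction to a single state}

Lemma \ref{lem:geo} describes typical variables, whereas new clauses are placed on cavities. The next lemma connects the two.

Let $X(y_1,\dots,y_t)\ge0$ be a bounded function of the formula, of $S$, and of variables $y_1,\dots,y_t$. It may also depend on $x$ and on the variables at two further cavities. Call $X$ \emph{robust} if, under (G1)--(G4), adding a clause on any $k$ variables other than $x$ leaves its conditional expectation at least $(1-3kp)X$. This is the case if $X$ cannot decrease as long as some $3k$ chosen points of $S$ survive. We call such points \emph{witnesses}. Alignment needs no witness, looseness needs two, and the survival of a state needs one.

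\begin{lemma}\label{lem:transfer}
Let $X$ be robust and $t\le k$. Let $v_1,\dots,v_t$ be independent with law $\omega$. Then
\[
\av{X(z_1,\dots,z_t)}\preceq2\av{X(v_1,\dots,v_t)},
\]
and the same holds for $\av\cdot_j$.
\end{lemma}

\begin{proof}
Add a clause on $z_t$ and $k-1$ unused cavities. It avoids $x$ except with probability $O_k(1/n)$. In the new formula, $z_t$ occupies a given slot of a given clause. By symmetry we may replace it by the variable in a uniform slot, whose law is within $N/H=O_k(\xi)$ of $\omega$. By robustness and (S1), replacing $z_t$ by $v_t$ thus costs a factor of at most $e^\eps/(1-3kp)$. The operation does not change $\omega$, so we can repeat it for each argument. The product of the factors is at most $2$.
\end{proof}

\subsection{Merging two variables}
To bound $g_2$, we remove a variable and pay for its clauses one at a time. This device goes back to \cite{am}; see also \cite[Proposition 3.2]{zakharov}.

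\begin{proof}[Proof of Proposition \ref{prop:A}]
Let $q(j)=jn_j(\pi_0)/(nd)$. By \eqref{eq:adm}, $q$ is supported on $j\le d\log(3n)$, and
\begin{equation}\label{eq:q}
\sum_jq(j)(1+j/d)^2e^{4\eps j}\le C .
\end{equation}
Let $\pi$ be near. By \eqref{eq:adm} and \eqref{eq:near}, up to total variation distance $O_k(\xi)$, the variables $z_1,z_2$ are distinct and their degrees $(i,j)$ have law $q\otimes q$. Condition on $z_1=y$ and $z_2=y'$ having such degrees, and discard the two half-edges in these cavities. The result is $G_{\pi^*}$ with $\pi^*=\pi-\be_i-\be_j+\be_{i-1}+\be_{j-1}$. For $0\le t\le j-1$ put
\[
\pi^{(t)}=\pi-\be_i-\be_j+\be_{i-1+t}-(j-1-t)\bc .
\]
These profiles have $N-2+(k-1)(j-1-t)$ cavities, and $\|\pi^{(t)}-\pi\|\le4(i+j)$.

Split $S$ into $S^=$ and $S^{\ne}$ according to whether $\sigma_y=\sigma_{y'}$. Identifying $y$ with $y'$ produces $G_{\pi^{(j-1)}}$, and $S^=$ is its sample with parameter $\theta/2$. Reversing all signs at $y'$ exchanges the roles of $S^=$ and $S^{\ne}$. Therefore
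\begin{equation}\label{eq:merge}
\P_{\pi^*}(S\ne\emptyset,\ y\sim y')=2\big[\Phi(\pi^*,\theta)-\Phi(\pi^{(j-1)},\theta/2)\big].
\end{equation}
Write $\gamma(\pi)=\P_\pi(S\ne\emptyset,\ z_1\sim\dots\sim z_{k-1})$. With errors totalling $O_k(j(\ell+j)/n)$, we have
\begin{align*}
\Phi(\pi^*,\theta)&\le\Phi(\pi^{(0)},\theta),\\
\Phi(\pi^{(t)},\theta)-\Phi(\pi^{(t+1)},\theta)&\le p\,\gamma(\pi^{(t)})\qquad(0\le t<j-1),\\
\Phi(\pi^{(j-1)},\theta)-\Phi(\pi^{(j-1)},\theta/2)&\le\gamma(\pi^{(j-1)}).
\end{align*}
For the first line, add an isolated variable to $G_{\pi^{(0)}}$, which does not change $\Phi$, and apply Lemma \ref{lem:ops}(ii) to it $j-1$ times. The second line is Lemma \ref{lem:ops}(ii) at $y$, together with \eqref{eq:kill}. For the third, $\partial\Phi/\partial\log\theta=\P(|S|=1)$, so the difference is at most $2^\eps\log2\cdot\P(|S|=1)$. When $|S|=1$, all variables are aligned.

Insert these bounds in \eqref{eq:merge} and average, using \eqref{eq:shift} and \eqref{eq:q}. This gives
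\begin{equation}\label{eq:g2}
g_2\preceq2\sum_{i,j}q(i)q(j)e^{4\eps(i+j)}(jp+1)\,g_{k-1}\le Ck\,g_{k-1}.
\end{equation}
The event that $S$ has at least two states and $z_1\sim\dots\sim z_{k-1}$ is robust. Apply Lemma \ref{lem:transfer} to $z_3,\dots,z_{k-1}$, and then (G3), to get
\[
g_{k-1}\preceq F+2(0.6)^{k-3}g_2 .
\]
With \eqref{eq:g2}, this yields $g_2\preceq CkF$.

Finally, suppose that $y\sim y'$ on $S\setminus u$ but not on $S$. Then one of $S^=,S^{\ne}$ is a nonempty subset of $u$. By (G1) and the sign symmetry, the probability of this is at most twice that of $\OO$ in $G_{\pi^{(j-1)}}$ with parameter $\theta/2$. Averaging as before gives $h\preceq g_2+CF$.
\end{proof}

\subsection{Close pairs}
Call $v$ \emph{flippable} at a solution $\sigma$ if changing $\sigma_v$ gives another solution. We show that, without close pairs in $S$, flippable variables would be too numerous for (G4).

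\begin{proof}[Proof of Proposition \ref{prop:B}]
Write $F=\phi+\chi$, where $\phi=\av{|S|=1}$ and $\chi=\av{\OO,\ |S|\ge2}$. Let $W$ be the number of points of $S$ at which $x$ is flippable, and put
\[
\phi_j=\av{W\one\{|S|=1\}}_j,\qquad \psi_j=\av{W\one\{|S|=2\}}_j .
\]
Note that $\phi_0=\phi$. Fix a formula in which $x$ is flippable at a fraction $f$ of the solutions. It contributes $f\,\E\lambda e^{-\lambda}$ to $\phi_j$ and $f\,\E\lambda^2e^{-\lambda}$ to $\psi_j$. Since $\frac{d}{dT}(\lambda e^{-\lambda})=(\lambda-\lambda^2)e^{-\lambda}$, integration by parts gives $|\psi_j-\phi_j|\le\eps\phi_j$.

Add a clause on $(x,z_1,\dots,z_{k-1})$. We may assume that no $z_i$ equals $x$. A solution survives with $x$ still flippable if $x$ was flippable at it and the $k-1$ literals at the cavities are not all equal. This gives two contributions to $\phi_{j+1}$.
\begin{itemize}
\item If $S=\{\sigma\}$ and $x$ is flippable at $\sigma$, this remains true with probability $1-2p$.
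\item Suppose that $S=\{\sigma,\tau\}$, that $x$ is flippable at $\sigma$, and that $z_1,\dots,z_{k-1}$ are not all aligned. With probability $p$, the point $\tau$ violates the clause. The literals at the cavities are then all equal under $\tau$, and so they are not all equal under $\sigma$.
\end{itemize}
Close pairs contribute at most $3\chi$ to $\psi_j$, by (S3). Pairs that are not close, but on which $z_1\sim\dots\sim z_{k-1}$, contribute $\preceq2(0.6)^{k-2}\psi_j$, by Lemma \ref{lem:transfer} and (G3). Here robustness holds because a clause avoiding $x$ does not affect whether $x$ is flippable at a surviving point. By (S2),
\[
e^\eps\phi_{j+1}\succeq(1-2p)\phi_j+p\big(1-2(0.6)^{k-2}\big)\psi_j-3p\chi .
\]
With $p'=p(1+0.7^k)$, it follows that $\phi_{j+1}\succeq(1-p')\phi_j-3p\chi$. Hence
\begin{equation}\label{eq:flip}
\phi_j\succeq(1-p')^j\phi-3\chi\qquad(j\le2d).
\end{equation}

On the other hand, let $\sigma$ be a uniform solution of a fixed formula. The chain rule for entropy in bits gives
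\[
\log_2Z\ge\sum_v \mathrm{Ent}(\sigma_v\mid\sigma_{V\setminus v})=\sum_v\P(v\text{ is flippable at }\sigma).
\]
Given the formula and $|S|=1$, the point of $S$ is uniform. So (G4), \eqref{eq:near} and \eqref{eq:shift} imply
\[
\sum_{j\le2d}\frac{n_j(\pi_0)}n\phi_j\preceq(1+O(\eps d))\,2^{-k}(1-2\delta)\phi .
\]
By Jensen's inequality,
\[
\sum_{j\le2d}\frac{n_j(\pi_0)}n(1-p')^j\ge(1-p')^d-(1-p')^{2d}\ge2^{-k}(1-o(\delta)).
\]
Comparing with \eqref{eq:flip}, we get $2^{-k}\delta\phi\preceq3\chi$, and thus $F\preceq3^k\chi$.

An isolated variable takes independent uniform values on the points of $S$, so $\rho_0\succeq\chi/2$. Two witnesses of looseness survive a new clause with probability at least $1-2p$. By (S2), $\rho_{j+1}\succeq(1-3p)\rho_j$. Therefore $\rho_j\succeq\frac12(1-3p)^{2d}\chi\ge2^{-7k}\chi$ for $j\le2d$, which completes the proof.
\end{proof}

\section{The effect of one more clause}

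A new clause lowers $\rho_j$ by freezing $x$ or removing its state. It raises $\rho_j$ by removing a competing state. For a clause on cavities these effects balance, by (S1). We show that a clause at $x$ has, to leading order, twice the loss and no more than the same gain.

\begin{proof}[Proof of Proposition \ref{prop:C}]
Let $K=2^{12}$. For $1\le t\le K$, let $Y_t$ be the number of states in which $x$ is loose if $S$ has exactly $t$ states, and zero otherwise. Thus $\av{Y_1}_j=\rho_j$. Let $\TT$ be the event that
\begin{itemize}
\item none of $z_1,\dots,z_k$ is loose in any state, and
\item $z_1,\dots,z_{k-1}$ are not all aligned on the union of any two states.
\end{itemize}
The product of $Y_t$ with the indicator that a given $z_i$ is loose in some state is robust, with at most $2t+2$ witnesses. So is its product with the indicator that the second condition fails. Lemma \ref{lem:transfer}, (G2) and (G3) give
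\begin{equation}\label{eq:atyp}
\av{Y_t\one_{\TT^c}}_j\preceq2\big(t/k+t^2(0.6)^{k-2}\big)\av{Y_t}_j=o(1)\av{Y_t}_j .
\end{equation}

\smallskip\noindent\textbf{Step 1. A clause on cavities.}
Add a clause on $z_1,\dots,z_k$. On $\TT$, each state is removed entirely with probability $p$ and is otherwise untouched, and no two states are removed together. Off $\TT$, the value of $Y_t$ is preserved if $2t$ witnesses survive. By (S1), for $t<K$,
\[
e^\eps\av{Y_t}_j\succeq(1-tp)\av{Y_t\one_\TT}_j+(1-2tp)\av{Y_t\one_{\TT^c}}_j+tp\av{Y_{t+1}\one_\TT}_j .
\]
Using \eqref{eq:atyp} and $\eps=o(p)$, we obtain $\av{Y_{t+1}}_j\preceq(1+o(1))\av{Y_t}_j$. Since $K$ is an absolute constant,
\begin{equation}\label{eq:Yt}
\av{Y_t}_j\preceq(1+o(1))\rho_j\qquad(t\le K).
\end{equation}

\smallskip\noindent\textbf{Step 2. A clause at $x$.}
Now add a clause on $(x,z_1,\dots,z_{k-1})$ instead. We bound the averaged probability that exactly one state remains and $x$ is loose in it. For this to happen, $x$ must be loose in some state $u$ of $S$, and all of $S\setminus u$ must violate the clause. Let $t$ be the number of states of $S$.

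\smallskip\noindent\emph{Case $t=1$.} On $\TT$, with probability $2p$, the $k-1$ literals at the cavities are all equal under every point of $S$. Then $x\sim z_1$ on the surviving points, so $x$ is no longer loose. By \eqref{eq:atyp}, this case contributes $\preceq(1-2p+o(p))\rho_j$.

\smallskip\noindent\emph{Case $t=2$.} The other state is removed with probability at most $p$. By \eqref{eq:Yt}, this case contributes $\preceq(p+o(p))\rho_j$.

\smallskip\noindent\emph{Case $3\le t\le K$.} At least two states are removed, so $\TT$ fails. The contribution is at most $p\sum_t\av{Y_t\one_{\TT^c}}_j\preceq o(p)\rho_j$.

\smallskip\noindent\emph{Case $t>K$.} By (S3), the contribution is at most
\[
2\av{S\text{ has more than }K\text{ states, and }z_1\sim\dots\sim z_{k-1}\text{ on }S\setminus u\text{ for some state }u}.
\]
This event is robust, with $K+1$ witnesses in distinct states. (If $u$ disappears, any remaining state can take its place.) Apply Lemma \ref{lem:transfer} to $z_3,\dots,z_{k-1}$. Given $S$, fix $K+1$ points in distinct states. On the event, all the resampled variables are aligned with $z_1$ on a common choice of $K$ of these points. For each choice, (G3) bounds the measure of the class of $z_1$ by $2^{-11}$. By Propositions \ref{prop:A} and \ref{prop:B}, the contribution is therefore
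\[
\preceq4(K+1)2^{-11(k-3)}h\preceq Ck\,2^{-2k}\rho_j=o(p)\rho_j .
\]

Adding the four cases and using (S2), we get $\rho_{j+1}\preceq(1-p+o(p))\rho_j$.
\end{proof}

\section{Exchanging clauses and the proof of Theorem \ref{thm:step}}\label{sec:end}

Let $I$ be the indicator that $S\ne\emptyset$ and $z_1\sim\dots\sim z_{k-2}$, so that $\av I\le g_2$. Let $\CC$ be the alignment class of $z_1$. For $i\in\{a,b\}$, let $f_i$ be the fraction of the variables of degree $i$ that lie in $\CC$.

\begin{prop}\label{prop:D}
We have $\av{I(f_a-f_b)^2}\preceq C(\eps d+\ell^{-1})g_2$.
\end{prop}

\begin{proof}
For $i,j\in\{a,b\}$, let $\kappa_{ij}(\pi)=\P_\pi(I=1,\ y\in\CC,\ y'\in\CC)$, where $y,y'$ are distinct uniform variables of degrees $i,j$. For near $\pi$, Lemma \ref{lem:ops}(iii) and \eqref{eq:kill} give
\begin{equation}\label{eq:kappa}
p\,\kappa_{ij}(\pi)=\Phi(\pi,\theta)-\Phi(\pi+\bu_{ij},\theta)+O_k(1/s).
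\end{equation}
Put $\bv=\bu_{aa}-\bu_{ab}=\bu_{ab}-\bu_{bb}$, so that $\|\bv\|=O(d)$. If $\pi$ and $\pi+\bv$ are near, then
\[
\kappa_{ab}(\pi)-\kappa_{aa}(\pi)=\kappa_{bb}(\pi+\bv)-\kappa_{ab}(\pi+\bv)+O_k(1/s),
\]
because both sides equal $p^{-1}[\Phi(\pi+\bu_{aa},\theta)-\Phi(\pi+\bu_{ab},\theta)]+O_k(1/s)$. Average this identity, and apply \eqref{eq:shift}--\eqref{eq:shift2} to each term on the right. We obtain
\[
\sum_\pi w(\pi)\big(\kappa_{aa}-2\kappa_{ab}+\kappa_{bb}\big)(\pi)\preceq C\eps d\,g_2 .
\]
Finally, $\E_\pi[If_af_b]=\kappa_{ab}(\pi)$. Comparing sampling with and without replacement gives $\E_\pi[If_i^2]\le\kappa_{ii}(\pi)+\E_\pi[I]/n_i$, and $n_i\ge\ell/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
On $\OO$, let $\beta_i$ be the fraction of the variables of degree $i$ that are loose. By symmetry and \eqref{eq:shift}--\eqref{eq:shift2},
\[
\av{\one_\OO\beta_i}=(1+O(\eps d))\rho_i+O_k(\xi)\qquad(i=a,b).
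\]
Since $a<b$, Proposition \ref{prop:C} gives $\rho_b\preceq(1-p/2)\rho_a$. With Proposition \ref{prop:B},
\begin{equation}\label{eq:gap}
\av{\one_\OO|\beta_a-\beta_b|}\succeq\tfrac p4\rho_a\succeq2^{-11k}F .
\end{equation}

The event that $\OO$ holds and $k$ given variables are loose is robust. By Lemma \ref{lem:transfer} and (G2),
\[
\av{\OO,\ \text{at least }k\text{ of }z_1,\dots,z_{2k}\text{ are loose}}\preceq 4^k\cdot2k^{-2k}F\le k^{-k}F .
\]
On the rest of $\OO$, reorder the first $2k$ cavities uniformly, which preserves the law. With probability at least $4^{-k}$, none of $z_1,\dots,z_{k-2}$ is then loose. In that case (G2) gives $I=1$ and $f_i=1-\beta_i$. So \eqref{eq:gap} implies
\[
\av{\one_\OO I|f_a-f_b|}\succeq4^{-k}(2^{-11k}-k^{-k})F\ge2^{-14k}F .
\]
Apply the inequality $y^2\ge2cy-c^2$ on $\OO$, with $y=I|f_a-f_b|$ and $c=2^{-14k}$. Together with Propositions \ref{prop:D} and \ref{prop:A}, this gives
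\[
2^{-28k}F\preceq\av{I(f_a-f_b)^2}\preceq Ck(\eps d+\ell^{-1})F .
\]
Since $\eps=k^{-k}$ and $\ell$ is large, the coefficient on the right is less than half of that on the left. Hence $F=O_k(\xi)$, and $g_2=O_k(\xi)$ by Proposition \ref{prop:A}. Therefore $\kappa_{ab}(\pi_\ell)\le g_2/w(\pi_\ell)=O_k(\xi)$. As $\pi_\ell+\bu_{ab}=\pi_{\ell-1}$, the theorem follows from \eqref{eq:kappa}.
\end{proof}

\appendix
\section{Proof of technical lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:ops}}
For (i), relabel $k$ cavities as the slots of a new clause.

For (ii), consider the target formula and a given half-edge of $y$. It lies in a cavity with probability at most $N/H$. Otherwise, by symmetry, we may assume that it occupies the first slot of the last clause. Delete this half-edge and relabel the other slots of the clause as cavities. The remaining matching is uniform, so the result is $G_\pi$.

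For (iii), call a clause of $G_{\pi+\bu_{ij}}$ \emph{marked} if its first two slots hold distinct variables of degrees $i+1$ and $j+1$, in this order. Let $M$ count the marked clauses. As in (ii), the operation produces $G_{\pi+\bu_{ij}}$ conditioned on its last clause being marked. After the clauses are shuffled, this law has density $M/\E M$.

Let $H$ now be the number of half-edges in the target, and let $Q$ be the number of ordered pairs of them that would mark a clause. One clause is marked with probability $Q/(H(H-1))$. Given this, a second is marked with probability at most $Q/((H-2)(H-3))$. Thus $\operatorname{Var}M\le\E M+O((\E M)^2/H)=O(\E M)$. By \eqref{eq:near}, $\E M=\Omega_k(r^2/n)=\Omega_k(s^2)$. Hence $\E|M/\E M-1|=O_k(1/s)$. \qed

\subsection{Proof of Lemma \ref{lem:geo}}
We have $\E Z=2^{|V|}(1-p)^m$. Since $\alpha\ge(1/p-1)\log2+\delta$,
\[
1+\alpha\log_2(1-p)\le1-\frac{\alpha(p+p^2/2)}{\log2}\le\frac p2\Big(1+p-\frac{2\delta}{\log2}\Big)\le2^{-k}(1-2.5\,\delta).
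\]
Property (G4) follows from \eqref{eq:near} and Markov's inequality.

Fix an assignment $\sigma$ and a set $U\subseteq V$ with $\omega(U)=\beta$. Let $\sigma^U$ be $\sigma$ reversed on $U$. Call $U$ \emph{unsupported} if no clause has exactly one slot in $U$ and its other $k-1$ literals all equal under $\sigma$. Unions of unsupported sets are unsupported. If $\sigma$ and $\sigma^U$ are both solutions, then $U$ is unsupported.

The positions occupied by $U$ form a Bernoulli$(\beta)$ subset conditioned on having size $\beta H$, an event of probability at least $1/(H+1)$. Without this conditioning the clauses are independent. A clause is then satisfied by both $\sigma$ and $\sigma^U$ with probability $1-p-p\gamma_1$. It is satisfied by $\sigma$ and compatible with $U$ being unsupported with probability $1-p-p\gamma_2$. Here
\[
\gamma_1=1-\beta^k-(1-\beta)^k,\qquad \gamma_2=k\beta(1-\beta)^{k-1}.
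\]
By \eqref{eq:adm} and \eqref{eq:near}, $\sum_v|\omega(v)-1/|V||\le2k^{-3}$. Let $\mathsf h$ be the binary entropy in natural units, and let $\beta\le\frac12-2^{-13}$. Since $1-p-p\gamma_i\le(1-p)e^{-p\gamma_i}$, the expected number of pairs $(\sigma,U)$ of type $i$ with $\omega(U)=\beta$ is at most
\[
\exp\Big(n\big[\mathsf h(\beta+2k^{-3})-\gamma_i\log2+O(p)\big]\Big).
\]
The bracket is at most $-\Omega_k(1)$ in each of the following ranges.
\begin{itemize}
\item For $k^{-2}\le\beta\le k^{-1}$ and $i=1,2$, we have $\gamma_i\ge k\beta/3$, while the entropy is $O(\beta\log k)$.
\item For $k^{-1}\le\beta\le k^{-1/2}$ and $i=1$, we have $\gamma_1\ge1/2$, while the entropy is $o(1)$.
\item For $k^{-1/2}\le\beta\le\frac12-2^{-13}$ and $i=1$, we have $\gamma_1=1-o(1)$, while the entropy is below $\log2$ by an absolute constant.
\end{itemize}
There are at most $H+1$ values of $\beta$, and $-\tau$ is a solution whenever $\tau$ is. So, with probability $1-e^{-\Omega_k(n)}$, no solution has an unsupported set of measure in $[k^{-2},2k^{-2}]$, and any two solutions satisfy
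\[
\Big|\sum_v\omega(v)\sigma_v\tau_v\Big|\notin\big[2^{-12},\,1-2k^{-2}\big].
\]
This sum differs from $R(\sigma,\tau)$ by at most $2k^{-3}$, which proves (G1).

For (G2), fix $\sigma$ in the state. For $\tau$ in the state, the set $U_\tau=\{v:\sigma_v\tau_vR(\sigma,\tau)<0\}$ is unsupported and has measure less than $k^{-2}$. Take the union of these sets one at a time. Its measure never enters $[k^{-2},2k^{-2}]$, so it stays below $k^{-2}$. Outside the union, $\tau_v\tau'_v$ equals the sign of $R(\tau,\tau')$ for all $\tau,\tau'$ in the state. Hence the union contains every loose variable. By definition, the variables that are not loose are aligned with each other and with no loose variable.

For (G3), let $\CC$ be an alignment class on $\sigma^1,\dots,\sigma^t$. After reversing some of these solutions, they coincide on $\CC$. Then
\[
t^2\omega(\CC)\le\sum_v\omega(v)\Big(\sum_{i=1}^t\sigma^i_v\Big)^2\le t+2^{-12}t^2 ,
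\]
which is the required bound. \qed

\end{document}
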